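\documentclass[10pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\sC}{\mathsf C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limit Theorems for Non-Hermitian Ensembles over Long Time Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spectral radius and the minimum modulus of the complex induced Ginibre ensemble, with proportional rectangularity index, are known to be asymptotically independent Gumbel variables. We extend this theorem to the largest and smallest moduli attained during a time interval of any length between zero and a power of the dimension. Two stationary evolutions are treated. The first is the Langevin evolution of the induced ensemble. The second is a unitary Brownian motion multiplied by a matrix $T$, where $T^*T$ and its inverse have norm comparable to their normalised trace and relative variance bounded below. For both, we also prove that the two extreme moduli converge, on their decorrelation time scale, to independent Brown--Resnick processes. The passage to long intervals rests on an estimate for the correlation of extreme eigenvalues at two different times.
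\end{abstract}

\maketitle

\section{Introduction}

The complex induced Ginibre ensemble \cite{FBKSZ} with rectangularity index $L$ is the law on $N\times N$ complex matrices with density proportional to
\[
\det(G^*G)^L\exp(-\tr G^*G).
\]
When $L$ is proportional to $N$, its eigenvalues fill the ring with radii $\sqrt L$ and $\sqrt{N+L}$. It belongs to the Feinberg--Zee family of bi-unitarily invariant ensembles, which is governed by the single ring theorem \cite{FZ,GKZ}. Auster \cite[Theorems 6, 7 and 10]{A} showed that its spectral radius $r_{\max}$ and minimum modulus $r_{\min}$ have independent Gumbel limits, adapting the treatment of the case $L=0$ by Rider \cite{R}.

Much is known about such laws for a single matrix. They hold for radial Coulomb gases at $\beta=2$ \cite{CP}, for which Ma and Meng \cite{MM1} obtained sharp rates and deviation estimates at both edges. The Gumbel law for the spectral radius also holds for complex matrices with i.i.d.\ entries \cite{CEX}.

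Less is known when the matrix evolves, because the motion of the eigenvalues depends on the eigenvectors \cite{BD}. Linear statistics of the Ginibre Ornstein--Uhlenbeck process are studied in \cite{BCH}. The closest work is that of Ma and Meng \cite{MM2}. They prove that the spectral radius of this process converges to a Brown--Resnick process \cite{BR}, and deduce a Gumbel law for its supremum over bounded intervals of rescaled time. In the units used below, such intervals have length of order $(N\log N)^{-1/2}$, whereas the matrix relaxes in time of order one.

We determine the joint law of the two extremes over $[0,\tau]$ for every $0\le\tau\le N^K$. For the induced ensemble with $L\asymp N$ and $\tau\gg(N\log N)^{-1/2}$, the result reads
\[
\sup_{t\le\tau}r_{\max}(t)\simeq\sqrt{N+L}+\frac y2+\frac{\xi_+}{2y},\qquad
\inf_{t\le\tau}r_{\min}(t)\simeq\sqrt{L}-\frac y2-\frac{\xi_-}{2y}.
\]
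Here $\xi_\pm$ are independent standard Gumbel variables, and $y$ is the usual centring for the maximum of $N\tau$ independent standard Gaussians. The case $\tau=0$ of our theorem is the result of \cite{A} with $L/N$ fixed. The theorem also covers a Brownian evolution of single ring matrices with prescribed singular values.

On short intervals we follow the scheme of \cite{MM2}, which combines Poisson statistics, overlap estimates and a martingale limit theorem. The estimates are proved here without Gaussian entries or a determinantal structure. Long intervals require more: one must show that a large excursion does not make later excursions more likely. This is the role of Proposition~\ref{twotime}. We then use capacities, as in the theory of metastability \cite{BH}.

Section~\ref{methods} sets out the evolutions and the tools. The results are stated in Section~\ref{results} and discussed in Section~\ref{concl}. Their proofs occupy the two appendices.

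\section{Methods}\label{methods}

\subsection{The evolutions}
For an $n\times n$ matrix write $m(Q)=n^{-1}\tr Q$. For $Q\ge0$ put $\sigma(Q)^2=m(Q^2)/m(Q)^2-1$. Fix a constant $K$, and call $Q$ \emph{regular} if
\[
\|Q\|\le K\,m(Q),\qquad \sigma(Q)^2\ge 1/K .
\]
We consider two stationary reversible diffusions $A(t)$, and write $H=A^*A$.

\smallskip
\noindent\textbf{(U)} Let $A(t)=U(t)T$, where $T$ is deterministic and invertible, and $H=T^*T$ and $H^{-1}$ are regular. The matrix $U(0)$ is Haar unitary and $dU=i\,dW\,U-\frac12U\,dt$. Here $W$ is a Hermitian Brownian motion with $dW_{ab}\,dW_{cd}=\delta_{ad}\delta_{bc}\,dt/N$. Put
\[
r_+^2=m(H),\qquad r_-^{2}=1/m(H^{-1}),\qquad \sigma_\pm=\sigma(H^{\pm1}),\qquad c_\pm=1 .
\]

\noindent\textbf{(L)} Let $L$ be an integer with $\alpha=L/N\in[1/K,K]$. Let $\sqrt N A(0)$ be an induced Ginibre matrix, and
\[
dA=N^{-1/2}d\Xi-\tfrac12\big(A-\alpha AH^{-1}\big)dt .
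\]
The entries of $\Xi$ are independent complex Brownian motions with $\E|\Xi_{ab}(1)|^2=1$. The solution stays in $GL_N(\C)$ for all time, since the drift of $\tr H$ is bounded above and that of $\log\det H$ is bounded below. Put
\[
r_+^2=1+\alpha,\qquad r_-^2=\alpha,\qquad \sigma_\pm^2=c_\pm=r_\pm^{-2}.
\]

Let $\lambda_i$ be the eigenvalues of $A$, $P_i$ the spectral projections, and $O_i=\tr P_iP_i^*$ the self-overlaps. Given levels $y_\pm$, define
\begin{gather*}
X_i^\pm=y_\pm\Big(\pm\frac{\sqrt N}{\sigma_\pm}\log\frac{|\lambda_i|^2}{r_\pm^2}-y_\pm\Big),\\
k_\pm=\frac{2c_\pm y_\pm\sqrt N}{\sigma_\pm},\qquad
\mu_\pm=\frac{\sqrt N\,e^{-y_\pm^2/2}}{\sqrt{2\pi}\,\sigma_\pm y_\pm^2},\qquad
\delta_\pm=\frac{\sigma_\pm y_\pm}{\sqrt N}.
\end{gather*}
Thus $\max_iX_i^+$ is the rescaled spectral radius, and $\max_iX_i^-$ is the rescaled minimum modulus with its sign reversed. The levels will always satisfy $\frac12\log N\le y_\pm^2\le C\log N$. A \emph{window} is an annulus $\{|X^\pm|\le\ell\}$ with $\ell$ fixed. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$.

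Two reductions are used throughout. First, in (U) the map $A\mapsto(A^*)^{-1}$ exchanges the edges and replaces $P_i$ by $P_i^*$. We therefore argue at the outer edge, normalise $m(H)=1$, and drop the index $+$.

Second, in (L), conditionally on $H$, the matrix $A$ at a fixed time has the law of $UH^{1/2}$ with $U$ Haar. The Marchenko--Pastur moments of $H$ are
\[
m_1=1+\alpha,\quad m_2=(1+\alpha)(2+\alpha),\quad m_{-1}=1/\alpha,\quad m_{-2}=(1+\alpha)/\alpha^3.
\]
For a large constant $K'$ and $j=1,2$, let $\cG_j$ be the event that $\|H^{\pm1}\|\le jK'$ and $|m(H^p)-m_p|\le jN^{-2/3}$ for $p=\pm1,\pm2$. As $H$ is a Wishart matrix, standard Gaussian concentration shows that $\PP(\cG_1^c)$ is negligible. On $\cG_2$ the matrices $H^{\pm1}$ are regular, with a larger $K$, and the normalisations of (U) and (L) give values of $X_i^\pm$ that differ by $o(1)$ in a window. Our estimates for (U) are uniform in $T$, so they apply conditionally on $H$ there.

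\subsection{Random unit vectors and pivots}
Let $\bar\Phi=1-\Phi$ be the standard Gaussian tail and $\delta_0$ the Dirac mass. The inner product is antilinear in its first argument.

\begin{lemma}\label{sphere}
Let $u$ be uniform on the unit sphere of $\C^n$, with law $du$.
\begin{enumerate}
\item[(a)] If $\varphi$ is $1$-Lipschitz, the set $\{|\varphi-\E\varphi|>s\}$ has probability at most $Ce^{-cns^2}$.
\item[(b)] If $Q$ is regular and $0\le s\le\log^2n$, then
\[
\PP\big(\ip u{Qu}>m(Q)(1+\sigma(Q)s/\sqrt n)\big)=\bar\Phi(s)\big(1+O(n^{-1/3})\big).
\]
\item[(c)] If a Hermitian $Q$ has an eigenvalue of modulus at least $c$, the set in (a) has mass at most $Cne^{-cns^2}$ for the measure $\delta_0(\ip u{Qu})\,du$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is L\'evy's inequality. Write $u=g/|g|$ with $g$ standard Gaussian, in an eigenbasis of $Q$, and let $h_j$ be the eigenvalues. The event $\ip u{Qu}>x$ is $\sum_j(h_j-x)|g_j|^2>0$. In (b), the standardised level of this sum is $s/\sqrt{1+s^2/n}$. Cram\'er's theorem \cite[Chapter VIII]{Pe} gives a relative error $O((1+s^3)/\sqrt n)$ with respect to the Gaussian tail.

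For (c), let $|h_1|\ge c$. By homogeneity, the mass of a set $\mathcal B$ is at most
\[
Cn\,\E\big[\delta_0(\ip g{Qg});\ g/|g|\in\mathcal B,\ |g|^2\ge n/2\big].
\]
Given $g'=(0,g_2,\dots,g_n)$, the Dirac mass fixes $|g_1|^2$ and contributes at most $Ce^{-|g_1|^2}$. This suffices if $|g_1|\ge cs\sqrt n$. Otherwise $g'/|g'|$ is within $s/4$ of $g/|g|$. We then apply (a) on the equator, where the mean of $\varphi$ is $\E\varphi+O(n^{-1/2})$.
\end{proof}

The \emph{pivots} of a positive matrix are the ratios of its consecutive leading principal minors. The next lemma extends Kostlan's observation \cite{Ko}. It rests on the comparison of the Schur and QR decompositions used by Kieburg and K\"osters \cite{KK}.

\begin{lemma}\label{pivots}
Let $U,V$ be Haar unitary. The squared moduli of the eigenvalues of $UT$ and the pivots $x_1,\dots,x_N$ of $V^*HV$ have the same law as unordered collections.
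\end{lemma}

\begin{proof}
Suppose first that $A$ has a bi-unitarily invariant density $p$. Let $h(\lambda)$ be the integral of $p$ over the upper triangular matrices with diagonal $\lambda$. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $h(\lambda)\prod_{i<j}|\lambda_i-\lambda_j|^2$. Hence $h$ is symmetric, and by invariance it depends only on the moduli. By the QR decomposition, the pivots of $A^*A$ have density proportional to $h(\sqrt x)\prod_jx_j^{N-j}$. Averaging the squared Vandermonde determinant over the phases symmetrises this monomial, so the two laws agree. Apply this to $V^*UTV+\varepsilon G$, with $G$ an independent Ginibre matrix, and let $\varepsilon\to0$.
\end{proof}

The pivots can be generated successively. Put $H_0=H$, choose a uniform unit vector $u_j$ in the space on which $H_j$ acts, and set
\[
x_{j+1}=\ip{u_j}{H_ju_j},\qquad H_{j+1}=\big(H_j-H_ju_ju_j^*H_j/x_{j+1}\big)\big|_{u_j^\perp}.
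\]
The matrix $H_{j+1}^{-1}$ is a compression of $H_j^{-1}$, so the eigenvalues interlace. The reciprocals of the pivots, in reverse order, are distributed as the pivots associated with $H^{-1}$. Finally, $x_j$ is the squared distance from the $j$th column of $TV$ to the span of the preceding ones. The columns are exchangeable, so $x_j$ is stochastically decreasing in $j$.

\subsection{Counting eigenvalues}

\begin{lemma}\label{KR}
Let $B(\zeta)$ be a holomorphic family of $n\times n$ matrices, $U$ Haar unitary, and $f(\zeta)=\det(1-UB(\zeta))$. At a simple zero $\zeta$ of $f$, let $\eta$ be the unit null vector, defined up to a phase. For $F\ge0$,
\[
\E\sum_{\zeta\ \mathrm{simple\ zero}}F(\zeta,\eta,U)=\frac1\pi\iint\delta_0\big(|B(\zeta)\eta|^2-1\big)\,\E\big[F\,|f'(\zeta)|^2\ \big|\ UB(\zeta)\eta=\eta\big]\,d\eta\,d^2\zeta .
\]
The conditional law is the Haar law on the indicated coset of $U(n-1)$.
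\end{lemma}

\begin{proof}
Put $M=1-UB$, and vary $U$ by $\dot U=\Theta U$ with $\Theta$ anti-Hermitian. The equation $M\eta=0$, with $\dot\eta\perp\eta$, gives
\[
\Theta\eta=M'\eta\,\dot\zeta+M\dot\eta=:J(\dot\zeta,\dot\eta).
\]
The complex determinant of $J$ is $f'(\zeta)$, and the differential of $|B\eta|^2$ is $-2\operatorname{Re}\ip\eta{J(\dot\zeta,\dot\eta)}$. Thus $J$ carries $|f'|^2\delta_0(|B\eta|^2-1)\,d^2\zeta\,d\mathrm{vol}([\eta])$ to one half of the volume element of the tangent space to the sphere at $\eta$.

Compare the coarea formula for $U\mapsto(\zeta,[\eta])$ with that for $U\mapsto Ua$, where $a$ is a fixed unit vector. The latter map has differential $\Theta\mapsto\Theta\eta$ and uniform image, and the fibres of both maps are cosets of $U(n-1)$. The constant is $2\,\mathrm{vol}(\C P^{n-1})/\mathrm{vol}(S^{2n-1})=1/\pi$.
\end{proof}

Taking $B(\zeta)=T/\zeta$ gives the following description. Choose $u$ uniformly, put $x=\ip u{Hu}$, and let $z$ be uniform on the circle $|z|^2=x$. In an orthonormal basis starting with $u$, put
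\begin{equation}\label{block}
A=\begin{pmatrix}z&w^*\\0&A'\end{pmatrix},\qquad A'=U'T',\qquad w=\frac{(Hu)_\perp}{z},\qquad D=\det(1-A'/z).
\end{equation}
Here $U'$ is an independent Haar matrix of size $N-1$, and $T'^2=H'$ is the Schur complement $H_1$ obtained with $u_0=u$. If $u_i$ are the unit eigenvectors of $UT$, then
\begin{equation}\label{palm}
\E\sum_iF(\lambda_i,u_i,UT)=\E\big[F(z,u,A)\,|D|^2\big].
\end{equation}

\subsection{Moments of determinants}
Let $s_j$ denote singular values in decreasing order. A square matrix $B$ of size $n=N-O(1)$ is \emph{close to $T$} if $s_{j+r}(B)\le s_j(T)$ and $s_{j+r}(T)\le s_j(B)$ for all $j$ and some $r=O(1)$. This property survives unitary multiplication, perturbations of bounded rank, and the removal of boundedly many rows and columns. Let $e_j$ be the elementary symmetric functions, and put
\[
D(B)=\det(1-UB),\qquad \Psi(x)=\sum_j e_j(H)\binom Nj^{-1}x^{-j}.
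\]

\begin{lemma}\label{dets}
Let $z,z_1,z_2$ lie in an outer window, and let $B,B_1,B_2$ be close to $T$.
\begin{enumerate}
\item[(a)] If $\|B\|^2\le N^{1/3}$, then $\E|D(B/z)|^2=(1+O(N^{-1/7}))\Psi(|z|^2)$. Moreover $\Psi(|z|^2)\sim1/\delta$.
\item[(b)] $\E|D(B/z)|^4\ge(1-o(1))\delta^{-4}$.
\item[(c)] If $B$ is the sum of a bounded matrix and boundedly many rank-one matrices $\Delta_j$, then for any scalar $a$ and vectors $f,g$,
\[
\bigg\|\det\begin{pmatrix}a&g^*\\Uf&1-UB/z\end{pmatrix}\bigg\|_{L^4}\le\frac C\delta\Big(|a|+\frac{|f||g|}{\sqrt{N\delta}}\Big)\prod_j\Big(1+\frac{\|\Delta_j\|}{\sqrt{N\delta}}\Big).
\]
\item[(d)] Suppose $\|B_1\|^2,\|B_2\|^2\le N^{1/3}$, and that $\rho=m(B_2^*B_1)/(\bar z_2z_1)$ satisfies $|1-\rho|\ge N^{-0.45}$. Then
\[
\E|D(B_1/z_1)D(B_2/z_2)|^2\le\big(1+O(N^{-c})\big)\frac{\Psi(|z_1|^2)\Psi(|z_2|^2)}{|1-\rho|^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
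(a) By Schur orthogonality, the coefficients of $D(B/z)$ in powers of $1/z$ are orthogonal, and for any $B$
\begin{equation}\label{second}
\E|D(B/z)|^2=\sum_je_j(B^*B)\binom nj^{-1}|z|^{-2j},\qquad e_j(B^*B)\binom nj^{-1}\le m(B^*B)^j .
\end{equation}
The inequality is Maclaurin's. It makes the terms with $j>\sqrt N\log N$ negligible. For smaller $j$ we use $je_j(H)\ge(N-jK)e_{j-1}(H)$. Since $N\delta^2\to\infty$, this gives $\Psi\sim1/\delta$. Closeness gives
\[
e_j(B^*B)\le\sum_{i\le r}\binom riN^{i/3}e_{j-i}(H),
\]
and the same with $H$ and $B^*B$ exchanged. Hence $e_j(B^*B)=e_j(H)(1+O(jN^{-2/3}))$, which proves (a).

For the other parts we use the fermionic colour--flavour transformation \cite{Z,FK}. For Grassmann vectors $\chi_a,\psi_a,\chi_a^\dagger,\psi_a^\dagger$ of length $n$, with $a=1,2$, it states that
\[
\E\, e^{\sum_a(\chi_a^\dagger U\psi_a+\psi_a^\dagger U^*\chi_a)}
=\kappa_n\int_{\C^{2\times2}}e^{\sum_{a,b}(Z_{ab}\chi_a^\dagger\chi_b-\bar Z_{ab}\psi_b^\dagger\psi_a)}\frac{dZ}{\det(1+ZZ^*)^{n+4}} .
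\]
The normalising constant is $\kappa_n=(n/\pi)^4(1+O(1/n))$. Absorb $z_a$ into $B_a$. Writing the determinants as Grassmann integrals gives
\begin{equation}\label{cft}
\E|D(B_1)D(B_2)|^2=\kappa_n\int F\,dZ,\qquad F=\frac{\det(1+\mathbf Z\mathbf B^*\mathbf Z^*\mathbf B)}{\det(1+ZZ^*)^{n+4}},
\end{equation}
where $\mathbf Z=Z\otimes I_n$ and $\mathbf B=B_1\oplus B_2$.

Suppose that $m(B_a^*B_a)\le1-\delta/2$. Apply $|\det(1+PQ)|^2\le\det(1+PP^*)\det(1+QQ^*)$ with $P=\mathbf Z\mathbf B^*$ and $Q=\mathbf Z^*\mathbf B$. Then use the concavity of $\log\det$, averaging over conjugation by $I_2\otimes U(n)$. This yields
\begin{equation}\label{global}
|F|\le\frac{\det(1+(1-\delta/2)ZZ^*)^n}{\det(1+ZZ^*)^{n+4}}\le\frac{e^{-cn\delta\min(\|Z\|^2,1)}}{\det(1+ZZ^*)^{4}} .
\end{equation}

(b) For $B_1=B_2=B$, the numerator of $F$ is $\det(1+ZZ^*\otimes B^*B)$, which increases with the singular values. Replace these by $s_{j+r}(T)/|z|$. With the Hilbert--Schmidt norm of $Z$, we get $\log F\ge-n\delta(1+o(1))\|Z\|^2-Cn\|Z\|^4$. Integration gives (b).

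(c) If all $\|\Delta_j\|\le c\sqrt{N\delta}$, then \eqref{global} applies and gives $\|D(B/z)\|_{L^4}\le C/\delta$. The determinant is affine in each rank-one perturbation, so the bound extends to all $\Delta_j$ with the stated product. The bordered determinant equals $aD(B/z)+[D(B/z+sfg^*)-D(B/z)]/s$ for any $s\ne0$. Choose $s|f||g|=\sqrt{N\delta}$.

(d) Put $Y=\sqrt{n\delta}\,Z$. By \eqref{global}, we may insert a smooth cutoff $\chi(Y/\log N)$, with $0\le\chi\le1$, at negligible cost. On its support,
\[
\log F=-\delta^{-1}\sum_{a,b}\big(1-m(B_b^*B_a)\big)|Y_{ab}|^2+\mathcal R(Y,\bar Y).
\]
The remainder is analytic and $O(\log^4N)$ on a complex ball of radius $C\log N$. Indeed, $\mathbf Z\mathbf B^*\mathbf Z^*\mathbf B$ has norm $o(1)$ there, and squared Hilbert--Schmidt norm $O(n\|Z\|^4)$ because $\tr(B_a^*B_a)^2=O(n)$. By Cauchy's estimates, each derivative of $\mathcal R$ is $O(\log^4N)$.

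Split $Y$ into its diagonal part $Y_d$ and off-diagonal part $Y_o$. Conjugation by $\operatorname{diag}(1,-1)$ shows that $\mathcal R$ is even in $Y_o$. So $\mathcal R(Y)-\mathcal R(Y_d)=O(|Y_o|^2\log^4N)$. Let
\[
a=(1-\rho)/\delta,\qquad a'=a-\min(\operatorname{Re}a,\log^5N),\qquad G=\chi F\,e^{a'|Y_{12}|^2+\bar a'|Y_{21}|^2}.
\]
Then $\operatorname{Re}a'\ge0$ and $|a'|\ge N^{0.04}$. Also $|G|\le1$. For $\operatorname{Re}a'=0$ this is \eqref{global}, and otherwise it follows from \eqref{global} at $Y_d$ and the bound on $\mathcal R(Y)-\mathcal R(Y_d)$. Consequently each derivative of $G$ is bounded by a power of $\log N$.

Now take the Fourier transform in $Y_o$. We have $\int e^{-a'|v|^2+i\xi\cdot v}d^2v=(\pi/a')e^{-|\xi|^2/4a'}$, and $|e^{-s}-1|\le|s|$ for $\operatorname{Re}s\ge0$. Therefore
\[
\int\chi F\,dY_o=\frac{\pi^2}{|a'|^2}\Big(G(Y_d)+O\big(\log^CN/|a'|\big)\Big).
\]
Finally, \eqref{second} is equivalent to
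\[
\E|D(B)|^2=\frac{n+1}\pi\int_\C\frac{\det(1+|v|^2B^*B)}{(1+|v|^2)^{n+2}}\,d^2v .
\]
Hence $\int G(Y_d)\,dY_d\le\pi^2\delta^2\,\E|D(B_1)|^2\,\E|D(B_2)|^2$, which is of order one by (a). Substitution in \eqref{cft} proves (d).
\end{proof}

\subsection{Motion of the eigenvalues}
The eigenvalues almost surely never collide. It suffices to check that the collision set has codimension at least two, since such a semialgebraic set is polar. In (L) it is the zero set of the discriminant, a holomorphic polynomial. In (U), use \eqref{block} and put $n=N-1$. The matrix $H'$ is not scalar, by interlacing. So the matrices $U'$ for which $z$ is an eigenvalue of $U'T'$ form a set of dimension at most $(2n-3)+(n-1)^2=n^2-2$. This gives the claim.

We can thus label the eigenvalues continuously. Second order perturbation theory and It\^o's formula give
\begin{align*}
d\log\lambda_i&=i\tr(P_i\,dW)-\frac1{2N}\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\,dt&&\text{in (U)},\\
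d\log\lambda_i&=\frac{\tr(P_i\,d\Xi)}{\lambda_i\sqrt N}-\frac12\big(1-\alpha\tr P_iH^{-1}\big)\,dt&&\text{in (L)}.
\end{align*}
Write the drift of $X_i^\pm$ as $k_\pm b_i^\pm\,dt$ and its bracket as $k_\pm a_i^\pm\,dt$. In the two cases,
\begin{align*}
a_i^\pm&=\frac{\delta_\pm}{\sigma_\pm^2}(O_i-1),& b_i^\pm&=\mp\frac1{2N}\operatorname{Re}\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},\\
a_i^\pm&=\frac{\delta_\pm}{\sigma_\pm^2}\frac{r_\pm^2}{|\lambda_i|^2}O_i,& b_i^\pm&=\mp\frac{r_\pm^2}2\big(1-\alpha\operatorname{Re}\tr P_iH^{-1}\big).
\end{align*}
For distinct eigenvalues in windows, the cross bracket is at most $Ck^2N^{-1}|\tr P_iP_j^*|\,dt$ in modulus.

\section{Results}\label{results}

\subsection{Limit theorems at the outer and inner edges}
For a standard Brownian motion $\beta$, let
\[
\Pi(s)=\E\exp\sup_{v\le s}\Big(\beta_v-\frac v2\Big)=\Big(2+\frac s2\Big)\Phi\Big(\frac{\sqrt s}2\Big)+\sqrt{\frac s{2\pi}}\,e^{-s/8}.
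\]
This function is familiar from the work of Pickands \cite{Pi}. It satisfies $\Pi(0)=1$ and $\Pi(s)\sim s/2$ at infinity.

\begin{theorem}\label{main}
Let $A(t)$ follow (U) or (L), and let $\tau=\tau_N$ satisfy $0\le\tau\le N^K$. Choose $y_\pm\ge1$ such that $\mu_\pm\Pi(k_\pm\tau)\to1$. Then, for all real $x_\pm$,
\[
\lim_{N\to\infty}\PP\Big(\sup_{t\le\tau}\max_iX_i^+(t)\le x_+,\ \ \sup_{t\le\tau}\max_iX_i^-(t)\le x_-\Big)=\exp\big(-e^{-x_+}-e^{-x_-}\big).
\]
\end{theorem}

Such levels exist by continuity, and they lie in the range fixed in Section~\ref{methods}. For (L) at $\tau=0$ one may take $y_\pm^2=\log(r_\pm^2N/2\pi)-2\log\log N$, which is the normalisation of \cite[Theorems 6 and 7]{A}. For long intervals, the two edges share one normalisation.

\begin{corollary}
Let $r_{\max}(t)$ and $r_{\min}(t)$ be the extreme moduli of the induced Ginibre matrix $\sqrt NA(t)$ in (L). Suppose that $\tau\sqrt{N\log N}\to\infty$ and $\tau\le N^K$. Put $y^2=2\log(N\tau)-\log\big(4\pi\log(N\tau)\big)$. Then
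\[
2y\Big(\sup_{t\le\tau}r_{\max}(t)-\sqrt{N+L}\Big)-y^2\qquad\text{and}\qquad 2y\Big(\sqrt L-\inf_{t\le\tau}r_{\min}(t)\Big)-y^2
\]
converge jointly in law to independent standard Gumbel variables.
\end{corollary}

\begin{proof}
We have $\mu_\pm k_\pm\tau/2=N\tau e^{-y^2/2}/(\sqrt{2\pi}\,y)\to1$. In a window, $\sqrt N|\lambda_i|=\sqrt Nr_\pm\pm\frac12(y+X_i^\pm/y)+o(1/y)$.
\end{proof}

\subsection{Independence of the two edges as processes}
Let $(\xi_j)$ be a Poisson process of intensity $e^{-x}dx$, and let $(\beta^j)$ be independent Brownian motions. The Brown--Resnick process is $\max_j(\xi_j+\beta^j_s-s/2)$.

\begin{theorem}\label{process}
Let $A(t)$ follow (U) or (L), and choose $y_\pm\ge1$ such that $\mu_\pm\to1$. Then
\[
\Big(\max_iX_i^+(s/k_+),\ \max_iX_i^-(s/k_-)\Big)_{s\ge0}
\]
converges in law, locally uniformly in $s$, to two independent Brown--Resnick processes.
\end{theorem}

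The outer-edge assertions of both theorems remain true if only $H$ is assumed regular in (U), or if $L=0$ in (L). One simply omits the inner variables from the proofs, together with the conditions on negative powers of $H$. In particular, the Gumbel law of \cite{MM2} for the Ginibre Ornstein--Uhlenbeck process extends to all $\tau\le N^K$.

By conditioning, (U) also allows a random $T$, independent of $U$, that meets the assumptions with probability tending to one. The constants $r_\pm,\sigma_\pm$ then depend on $T$. This covers Feinberg--Zee ensembles whose singular values meet those assumptions.

\subsection{Three estimates}
The theorems follow from the propositions below. In (L), the first two hold conditionally on $H$, uniformly on $\cG_2$.

\begin{proposition}\label{static}
For fixed signs $\epsilon_1,\dots,\epsilon_p$ and real numbers $x_1,\dots,x_p$,
\[
\E\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\ \prod_{j=1}^p\mathbf 1\{X_{i_j}^{\epsilon_j}>x_j\}\sim\prod_{j=1}^p\mu_{\epsilon_j}e^{-x_j}.
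\]
\end{proposition}

\begin{proposition}\label{coeff}
For every fixed $\ell$,
\[
\E\sum_i\mathbf 1\{|X_i^\pm|\le\ell\}\Big(|a_i^\pm-1|+|b_i^\pm+\tfrac12|\Big)=o(\mu_\pm).
\]
If $\mu_\pm=O(1)$, then with probability tending to one, any two distinct eigenvalues in the windows satisfy $|\tr P_iP_j^*|\le N^{-0.04}\sqrt{O_iO_j}$.
\end{proposition}

\begin{proposition}\label{twotime}
In (U), let $\cN=\sum_i\psi(X_i^\pm)$, with $\psi\ge0$ Lipschitz and compactly supported. There are constants $c,\Lambda>0$, not depending on $\psi$, such that at time $t_*=\Lambda^3\delta_\pm$,
\[
\Cov\big(\cN(0),\cN(t_*)\big)\le N^{-c}\mu_\pm^2
\]
for large $N$. This is uniform when the support and the Lipschitz constant of $\psi$ are bounded.
\end{proposition}

\section{Conclusions}\label{concl}

The two independent Gumbel laws of \cite{A} are the case $\tau=0$ of a theorem valid on all polynomially long intervals, for the induced ensemble and for regular single ring matrices. The length of the interval enters only through $\Pi$. Over one unit of time, the extreme eigenvalues move beyond the ring by asymptotically $\sqrt2$ times their distance from it at a fixed time.

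All matrices considered here are complex. We have not treated rings whose relative width tends to zero, such as $L/N\to\infty$, the inner edge when $L/N\to0$, or intervals of superpolynomial length.

\appendix
\section{Proofs of the three estimates}

\subsection{Proof of Proposition \ref{static}}
By Lemma~\ref{pivots}, we may work with the pivots. Let $J=\lfloor\sqrt N\log N\rfloor$. Interlacing gives $m(H_j^p)=m(H^p)(1+O(J/N))$ for $j\le J$ and $p=\pm1,\pm2$. Moreover,
\[
\tr H_{j+1}=\tr H_j-\frac{\ip{u_j}{H_j^2u_j}}{\ip{u_j}{H_ju_j}},\qquad \tr H_{j+1}^{-1}=\tr H_j^{-1}-\ip{u_j}{H_j^{-1}u_j}.
\]
By Lemma~\ref{sphere}(a), each quadratic form is within relative distance $N^{-2/5}$ of its conditional mean, outside a negligible event. Summing, we obtain
\[
m(H_j)=1-\sigma^2j/N+O(N^{-4/5}),\qquad m(H_J^{-1})=m(H^{-1})\big(1+O(N^{-4/5})\big).
\]
By Lemma~\ref{sphere}(b), outside a negligible event determined by the past, the conditional probability that the pivot of index $j+1$ has $X^+>x$ is $(1+o(1))p_j(x)$. Here
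\[
p_j(x)=\bar\Phi\big(y+x/y+\sigma j/\sqrt N\big),\qquad
\sum_{j<J}p_j(x)\sim\frac{\sqrt N}\sigma\int_{y+x/y}^\infty\bar\Phi\sim\mu e^{-x},\qquad p_0(x)=O(\delta\mu).
\]
Since $p_{J-1}$ is negligible, stochastic monotonicity shows that later pivots contribute negligibly to the outer count. Symmetrically, the first $J$ pivots contribute negligibly to the inner count.

Given the first $J$ steps, the reversed reciprocals of the remaining pivots are the pivots associated with $H_J^{-1}$. The same calculation applies to them, with a normalisation that changes $X^-$ by $o(1)$. Successive conditioning factorises the probability of each tuple of exceedances, up to a factor $1+o(1)$ and a negligible term. Now sum over tuples. Those with a repeated index are of lower order in the product of the sums, because $p_0=o(\mu)$. \qed

\subsection{Proof of Proposition \ref{coeff}}
We use \eqref{palm}. Partial Schur decompositions were applied to overlaps in \cite{BD,F}, and to angles between eigenvectors in \cite{BGZ}.

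Fix a bounded Hermitian matrix $Q$. Condition on $(u,z)$, with $z$ in the window. Assume that the forms of $H$, $H^2$ and $HQ$ at $u$ are within $N^{-2/5}$ of their means, so that $|w|^2=\sigma^2+o(1)$. The remaining $u$ have negligible probability, and the moment bounds in Steps 1 and 3 are polynomial in $N$ for them. Put $n=N-1$. Let $\hat\PP$ be the law of $U'$ weighted by $|D|^2/\E|D|^2$, and recall that $\E|D|^2\sim1/\delta$. It suffices to prove convergence in $L^1(\hat\PP)$, uniformly in the conditioning.

\smallskip
\noindent\emph{Step 1: the mean overlap.}
The left eigenvector for $z$ is $(1,q)$, where $q^*=w^*(z-A')^{-1}$. Thus $O=1+|q|^2$. For a unit vector $\xi$ and $s\in\C$,
\[
\det\big(1-U'(T'+s\xi w^*)/z\big)=D\,(1-s\,q^*U'\xi).
\]
Apply \eqref{second} and compare the coefficients of $|s|^2$. Take $\xi$ as the first basis vector, and write $e_j$ as the sum of the Gram determinants of $j$ rows. The coefficient of $|s|^2$ in $e_j$ is then at most $|w|^2e_{j-1}(H')$. Hence
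\begin{equation}\label{iso}
\E\big[|D|^2|q^*U'\xi|^2\big]\le|w|^2\sum_{j=1}^n\frac{j\,m(H')^{j-1}}{(n-j+1)\,x^j}=(1+o(1))\frac{|w|^2}{n\delta^2}.
\end{equation}
Summing over a basis gives $\hat\E O\le(1+o(1))\sigma^2/\delta$.

\smallskip
\noindent\emph{Step 2: concentration.}
Put $V=U'^*$, $s=1/|q|$ and $\eta=sVq$. The equation for $q$ becomes
\begin{equation}\label{fibre}
V(T'\eta+sw)=\bar z\eta .
\end{equation}
Let $\mathcal S$ be the set of unit vectors with
\[
\big||T'\eta|^2-m(H')\big|\le\delta(\log N)^{-1/4},\qquad |\ip{T'\eta}w|\le N^{-2/5}.
\]
Its uniform measure tends to one. For $\eta\in\mathcal S$, the equation $|T'\eta+sw|^2=x$ has exactly one positive root $s(\eta)$, and $s(\eta)^2\sim\delta/\sigma^2$. So the fibre of $V\mapsto\eta$ is the coset \eqref{fibre}, with the points where $D=0$ removed.

Let $M=1-VT'/\bar z$, so that $\det M=\bar D$ and $M\eta=sVw/\bar z$. On the fibre,
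\[
M_{11}:=\ip\eta{M\eta}=s\ip{T'\eta+sw}w/x=\delta(1+o(1)).
\]
For $\dot V=\Theta V$, equation \eqref{fibre} gives $\Theta\eta=M(\dot\eta-(\dot s/s)\eta)$. Thus $\dot\eta$ is the projection of $M^{-1}\Theta\eta$ onto the real tangent space of the sphere. By Cramer's rule, this compression of $M^{-1}$ has real determinant $\operatorname{Re}M_{11}/|D|^2$. The coarea comparison used for Lemma~\ref{KR} now gives
\[
\E\big[|D|^2;\ \eta\in\mathcal S\big]=\int_{\mathcal S}\frac{\E[\,|D|^4\mid\eta\,]}{\operatorname{Re}M_{11}}\,d\eta .
\]
On the fibre, $V=(1\oplus V'')V_0$ with $V''$ Haar on $\eta^\perp$. Taking a Schur complement, $\det M=M_{11}\det(1-V''B/\bar z)$ with $B$ close to $T$. By Lemma~\ref{dets}(b), the integral is at least $(1-o(1))/\delta$. Therefore $\hat\PP(\eta\in\mathcal S)\to1$, and $O\delta/\sigma^2\to1$ in probability. Together with Step 1, this gives convergence in $L^1(\hat\PP)$. The assertion on $a_i$ follows.

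\smallskip
\noindent\emph{Step 3: the drifts.}
The sum of $\lambda_j/(z-\lambda_j)$ over the eigenvalues of $A'$ is $z\partial_zD/D$. By the orthogonality behind \eqref{second}, $\E|z\partial_zD|^2\le C\delta^{-3}$. Thus $N^{-1}z\partial_zD/D\to0$ in $L^2(\hat\PP)$, which settles (U).

For (L), let $P$ be the projection for $z$. The identity $q^*=(w^*+q^*U'T')/z$ gives
\[
\tr PQ=\ip u{HQu}/x+q^*U'T'(Qu)_\perp/z .
\]
By \eqref{iso}, the last term has second moment $O(1/(N\delta))$ under $\hat\PP$. So $\tr PQ$ is asymptotic to $m(HQ)/m(H)$ at the outer edge and, by symmetry, to $m(H^{-1}Q)/m(H^{-1})$ at the inner edge. For $Q=H^{-1}$, these values are $1/(1+\alpha)$ and $(1+\alpha)/\alpha^2$, up to $o(1)$. Both give $b_i^\pm\to-1/2$.

\smallskip
\noindent\emph{Step 4: angles.}
We have $|\tr P_iP_j^*|\le\sqrt{O_iO_j}\,|\ip{u_i}{u_j}|$. By symmetry between the edges, we may take $\lambda_i=z$ in the outer window. If $A'u'=z'u'$ with $|u'|=1$, the corresponding unit eigenvector of $A$ has inner product at most $|\ip w{u'}|/|z-z'|$ with $u$.

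By \eqref{palm} for $A'$, \eqref{second} and Lemma~\ref{sphere}(a), the expected number of $z'$ in the outer window with $|\ip w{u'}|>N^{-0.45}$ is negligible. The same holds in the inner window. Indeed, $g=T'u'/|z'|$ is a unit eigenvector of $U'^*T'^{-1}$, and $\ip w{u'}=|z'|\ip{T'^{-1}w}g$ with $|z'|\,|T'^{-1}w|=O(1)$. By Cauchy--Schwarz and Lemma~\ref{dets}(c), these exceptions remain negligible under $\hat\PP$.

For inner $z'$ we have $|z-z'|\ge c$, because $m(H)m(H^{-1})\ge1+K^{-2}$. For outer $z'$, apply \eqref{palm} to $A'$ once more, and let $A''$ be the remaining block. The total weight is
\[
|1-z'/z|^2\,|\det(1-A''/z)|^2\,|\det(1-A''/z')|^2 .
\]
The modulus $|z'|$ lies in the window with probability $O(\delta\mu)$, and its phase is uniform. By Lemma~\ref{dets}(c), the $\hat\PP$-expected number of such $z'$ with $|z-z'|\le N^{-0.4}$ is at most
\[
C\delta\cdot\delta\mu\cdot N^{-1.2}\delta^{-4}=o(1).
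\]
Outside these exceptions, the inner product is at most $N^{-0.05}$. \qed

\subsection{Proof of Proposition \ref{twotime}}
Put $t=\Lambda^3\delta$ and $\omega=\Lambda\delta$, with $\Lambda$ a large constant. In the estimates of Step 2, implicit constants do not depend on $\Lambda$ or $\psi$ once $N$ is large. We regard $\psi$ as a function of the squared modulus.

\smallskip
\noindent\emph{Step 1: counting at the second time.}
The spectrum of $A(t)$ is that of $A(0)V$. Here $V$ is an independent unitary Brownian motion at time $t$, started from the identity, and its law is invariant under conjugation. Apply \eqref{palm} at time zero. In the basis of \eqref{block},
\[
AV=(1\oplus U')B,\qquad B=\begin{pmatrix}z&w^*\\0&T'\end{pmatrix}V .
\]
For unit vectors $f,g$, the process $e^{s/2}\ip f{V_sg}$ is a martingale with bracket $O(s/N)$. Discarding a negligible set of $V$, we may therefore assume
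\begin{gather*}
B_{11}=ze^{-t/2}+O(N^{-0.7}),\qquad |B_{21}|=O(\sqrt t),\\
m(V_{22})=1+O(t),\qquad m(V_{22}^*H')=1+O(t).
\end{gather*}
For the second bound we used $|V_{21}|^2=1-|V_{11}|^2$.

Let $\zeta$ be in the window and $\theta=\arg(\zeta/z)\in[-\pi,\pi]$. Then $|\zeta-B_{11}|\ge c(t+|\theta|)$. The eigenvalues of $AV$ in the window are the zeros of
\[
f(\zeta)=\det\big(1-U'B(\zeta)/\zeta\big),\qquad B(\zeta)=B_{22}+\frac{B_{21}B_{12}}{\zeta-B_{11}},\qquad B_{22}=T'V_{22}.
\]
By Lemma~\ref{KR}, $\E[\cN(0)\cN(t)]$ is, up to a negligible term, the mean over $(u,z,V)$ of $\psi(x)I$, where
\begin{equation}\label{I}
I=\iiint\psi(|\zeta|^2)\,\delta_0\big(|B(\zeta)\eta|^2-|\zeta|^2\big)\,\E\big[|D|^2|\zeta f'(\zeta)|^2\big]\,d|\zeta|^2\,d\eta\,\frac{d\theta}{2\pi}.
\end{equation}
The inner expectation is over the coset $U'B(\zeta)\eta=\zeta\eta$.

Write this coset as $U'=(1\oplus U'')U_0$, relative to $\C\eta\oplus\eta^\perp$. Put
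\[
\sC=U_0T'/z,\qquad\tilde\sC=U_0B(\zeta)/\zeta,\qquad v=U_0B'(\zeta)\eta .
\]
Since $\tilde\sC\eta=\eta$, only the derivative of the first column contributes to $f'$. Hence
\begin{equation}\label{border}
D=\det\begin{pmatrix}1-\sC_{11}&-\sC_{12}\\-U''\sC_{21}&1-U''\sC_{22}\end{pmatrix},\qquad
\zeta f'=\det\begin{pmatrix}1-v_1&-\tilde\sC_{12}\\-U''v_\perp&1-U''\tilde\sC_{22}\end{pmatrix}.
\end{equation}

\smallskip
\noindent\emph{Step 2: typical vectors.}
Call $\eta$ typical if $|B_{12}\eta|\le\omega$, if $|\ip{B_{22}\eta}{B_{21}}|\le\sqrt t\,\omega$, and if the forms of $V_{22}$ and $V_{22}^*H'$ at $\eta$ are within $\omega$ of their means.

For every $\eta$, Lemma~\ref{dets}(c) bounds the expectation in \eqref{I} by a fixed power of $N$. The matrix $B(\zeta)$ is close to $T$, so $B(\zeta)^*B(\zeta)-|\zeta|^2$ has an eigenvalue of modulus at least $c$. By Lemma~\ref{sphere}(c), the atypical vectors contribute $O(N^{C-c\Lambda^2})$ to $I$. This is at most $\mu^2/N$ if $\Lambda$ is large.

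Let $\eta$ be typical, and put $d=t+|\theta|$. The definition of $B(\zeta)$ and the inequality $\omega\le t$ give
\begin{equation}\label{root}
\begin{gathered}
\ip{B(\zeta)\eta}{B_{21}}=O(\omega),\qquad \ip{B(\zeta)\eta}{B'(\zeta)\eta}=O(\omega^2/d^2),\\
|B(\zeta)\eta|^2-|B_{22}\eta|^2=O\big(\omega^2(\sqrt t/d+t/d^2)\big).
\end{gathered}
\end{equation}
Thus the argument of $\delta_0$ in \eqref{I} has derivative $-1+O(\omega^2/d^2)$ in $|\zeta|^2$. Since $\omega^2/t^2=\Lambda^{-4}$, it has at most one zero in the window for each $(\eta,\theta)$.

At that zero $U_0^*\eta=B(\zeta)\eta/\zeta$, and we obtain
\begin{equation}\label{entries}
\begin{gathered}
\sC_{11}=\frac{\ip{B(\zeta)\eta}{T'\eta}}{\bar\zeta z}=e^{i\theta}+O(t),\qquad |\sC_{21}|=O(\sqrt t),\qquad |\sC_{12}|+|\tilde\sC_{12}|=O(1),\\
v_1=O(\omega^2/d^2),\qquad |v|=O(\sqrt t/d).
\end{gathered}
\end{equation}
For $\sC_{21}$, use $|\sC_{21}|\le|T'\eta-B(\zeta)\eta|/|z|$ and $|\eta-V_{22}\eta|^2\le2-2\operatorname{Re}\ip\eta{V_{22}\eta}=O(t)$. For $\tilde\sC_{12}$, use $\eta^*\tilde\sC=(B(\zeta)\eta)^*B(\zeta)/|\zeta|^2$ and the first bound in \eqref{root}. Note also that the rank-one term in $B(\zeta)$ has norm $O(\sqrt t/d)$.

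\smallskip
\noindent\emph{Step 3: the angles $|\theta|\le N^{-0.4}$.}
We have $\sqrt t/d\le t^{-1/2}\le\sqrt{N\delta}$. Lemma~\ref{dets}(c), with \eqref{border} and \eqref{entries}, gives
\[
\|D\|_{L^4}\le CN^{-0.4}/\delta,\qquad\|\zeta f'\|_{L^4}\le C/\delta .
\]
By \eqref{root} and $\omega^2/t=\delta/\Lambda$, a zero in the window requires $|B_{22}\eta|^2\ge1+\delta(1-C/\Lambda)$. By Lemma~\ref{sphere}(b), this has probability at most $\delta\mu N^{0.1}$ if $\Lambda$ is large. Since $\E\psi(x)=O(\delta\mu)$, these angles contribute at most
\[
C\,\delta\mu\cdot N^{-0.4}\cdot N^{-0.8}\delta^{-4}\cdot\delta\mu N^{0.1}=O(N^{-0.1}\mu^2)
\]
to $\E[\cN(0)\cN(t)]$.

\smallskip
\noindent\emph{Step 4: the angles $|\theta|>N^{-0.4}$.}
Take Schur complements in \eqref{border}:
\[
D=(1-\sC_{11})\det(1-U''B_1/z),\qquad \zeta f'=(1-v_1)\det(1-U''B_2/\zeta).
\]
Here $B_1$ and $B_2$ are the compressions of $U_0T'$ and $U_0B_{22}$ to $\eta^\perp$, plus terms of bounded rank and norm $O(\sqrt t/d)\le N^{0.16}$. So Lemma~\ref{dets}(d) applies, with
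\[
\rho=m(V_{22}^*H')/(\bar\zeta z)+O(N^{-2/3})=e^{i\theta}+O(t).
\]
By \eqref{entries}, $|1-\sC_{11}|/|1-\rho|=1+O(t/|\theta|)=1+O(N^{-0.09})$. The two factors therefore cancel, and
\[
\E\big[|D|^2|\zeta f'|^2\big]\le\big(1+O(N^{-c})\big)\Psi(x)\Psi(|\zeta|^2).
\]
By \eqref{root}, the zero is at $|\zeta|^2=|B_{22}\eta|^2+O(N^{-0.6})$, with Jacobian $1+O(N^{-c})$.

The function $\psi\Psi$ has Lipschitz constant $O(k/\delta)$ and total variation $O(1/\delta)$. It is supported in a window, which has probability $O(\delta\mu)$. The mean and variance of $B_{22}^*B_{22}$ differ from those of $H$ by $O(1/N)$. Lemma~\ref{sphere}(b) and an integration by parts show that these angles contribute at most
\[
\Psi(x)\Big(\E\big[(\psi\Psi)(\ip u{Hu})\big]+O(N^{-c}\mu)\Big)
\]
to $I$. By \eqref{palm} and Lemma~\ref{dets}(a), $\E[(\psi\Psi)(\ip u{Hu})]=\E\cN+O(N^{-c}\mu)$. Averaging against $\psi(x)$ gives $\E[\cN(0)\cN(t)]\le(\E\cN)^2+O(N^{-c}\mu^2)$. Decreasing $c$ absorbs the constant. \qed

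\section{Proofs of the limit theorems}

Let $\mathcal L$ be the generator and $\cE$ the Dirichlet form. Thus $\cE(f)=\E\,\Gamma(f)$, where $2\Gamma(f)\,dt$ is the bracket of $f(A(t))$. Fix $\gamma>0$ and a time unit $\tau>0$. For an open set $\cO$ with hitting time $\vartheta$, let $h(A)=\E_Ae^{-\gamma\vartheta/\tau}$ and $p(\cO)=\E h$. The variational characterisation of capacity \cite[Sections 2.1 and 4.2]{FOT} states that
\begin{equation}\label{cap}
\gamma\,p(\cO)=\min\big\{\tau\cE(f)+\gamma\E f^2:\ f\ge1\text{ on }\cO\big\},
\end{equation}
with minimiser $h$. The collision set is polar. So a bounded function that is locally Lipschitz away from it and has finite energy is an admissible test function.

In (L), choose a cutoff equal to $1$ on $\cG_1$ and to $0$ outside $\cG_2$, with polynomially bounded gradient. By \eqref{cap}, $p(\cG_1^c)$ is negligible for $\tau\le N^K$. The same cutoff lets us replace any bounded test function by $1$ outside $\cG_2$, at negligible cost. We use this without further comment.

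\subsection{Proof of Theorem \ref{process}}
Along subsequences, we may assume that $k_-/k_+$ has a positive limit. Run each $X_i^\pm$ in its own time $s=k_\pm t$, and fix a horizon $S$. In (L), stop at the exit from $\cG_1$, which occurs during this time with probability $o(1)$.

By Proposition~\ref{static} and the method of moments, the initial points at the two edges converge to independent Poisson processes of intensity $e^{-x}dx$. Follow the finitely many labels with $X_i^\pm(0)>-\ell_0$, and stop each when it leaves $[-\ell,\ell]$. By stationarity and Proposition~\ref{coeff}, their integrated drifts and brackets approach those of Brownian motions with drift $-1/2$. Their cross brackets tend to zero in probability, by the second part of that proposition and the $L^1$ convergence of the $a_i^\pm$.

The martingale functional central limit theorem gives joint convergence to independent stopped Brownian motions with drift $-1/2$, independent of the initial points. Letting $\ell\to\infty$ removes the stopping.

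It remains to exclude the other labels. Let $\varphi(v)=(e^v-1)_+^3$, which satisfies $\frac12(\varphi''-\varphi')\le C\varphi+C\mathbf 1_{[0,1]}$. At either edge, consider
\[
e^{-Cs}\sum_{i:\,X_i(0)\le-\ell_0}\varphi(X_i(s)+\ell_0),
\]
stopped when one of these labels first reaches a fixed level $x$. This nonnegative process starts at zero. By It\^o's formula and Propositions~\ref{static} and~\ref{coeff}, its mean at time $S$ is at most $CSe^{\ell_0}+o(1)$. So the probability that one of these labels reaches $x$ by time $S$ is at most
\[
C_Se^{\ell_0}/\varphi(x+\ell_0)+o(1).
\]
The first term tends to zero as $\ell_0\to\infty$. The same bound holds for the limiting system, whose maximum is almost surely bounded below on $[0,S]$. Taking $N\to\infty$, then $\ell_0\to\infty$, then $x\to-\infty$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{main}}
We have $k_+\asymp k_-$. Along subsequences, either $k_\pm\tau\to S_\pm<\infty$, or both products tend to infinity.

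In the first case, the normalisation is that of Theorem~\ref{process} shifted by $\log\Pi(S_\pm)+o(1)$. By the Poisson formula, the supremum of a Brown--Resnick process over $[0,S]$ has distribution function $\exp(-\Pi(S)e^{-x})$. The result follows.

Assume now that $k_\pm\tau\to\infty$. Then $\mu_\pm\to0$ and $\mu_\pm k_\pm\tau/2\to1$. Let $\xi$ range over the $2N$ variables $X_i^\pm-x_\pm$, and put
\[
\cO=\{\max\xi>0\},\qquad\kappa=e^{-x_+}+e^{-x_-}.
\]
We show that $p(\cO)\to\kappa/(\kappa+\gamma)$ for every $\gamma>0$. Then $\vartheta/\tau$ converges to an exponential variable of rate $\kappa$, which is the assertion.

Let $\chi$ be a smooth increasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For large fixed $\ell$, put $\varphi(s)=e^s\chi(s+\ell)$ and
\[
\kappa_\ell=\kappa\int_{-\ell}^0\varphi'(s)^2e^{-s}ds=\kappa+O(e^{-\ell}).
\]

\smallskip
\noindent\emph{Step 1: the upper bound.}
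Let $g=\min(1,\varphi(\max\xi))$. Propositions~\ref{static} and~\ref{coeff} give $\E g\to0$ and $\tau\cE(g)\le\kappa_\ell+o(1)$. Insert $f=b+(1-b)g$ in \eqref{cap} and optimise over the constant $b$. Letting $\ell\to\infty$ yields $\limsup p(\cO)\le\kappa/(\kappa+\gamma)$.

\smallskip
\noindent\emph{Step 2: a covariance inequality.}
Let $\psi(s)=e^s(\chi''+\chi')(s+\ell)$. This equals $\varphi''-\varphi'$, is supported in $[-\ell,1-\ell]$, and is bounded by $Ce^{-\ell}$. Put
\[
\nu=\sum_\pm\frac{k_\pm\tau}2\sum_i\psi(X_i^\pm-x_\pm).
\]
By Proposition~\ref{static}, $\E\nu\to\kappa$. We claim that, for all $0\le h\le1$ of finite energy,
\begin{equation}\label{poinc}
\Cov(\nu,h)^2\le\big(Ce^{-\ell}+o(1)\big)\big(\tau\cE(h)+1\big),
\end{equation}
with $C$ independent of $\ell$.

Consider (U) first. Let $\cN$ be the linear statistic of the positive or the negative part of $\psi$ at one edge, and let $c_\cN(t)=\Cov(\cN(0),\cN(t))$. By reversibility, $c_\cN$ is the Laplace transform of a positive measure, so it is decreasing and log-convex. Proposition~\ref{static} gives $c_\cN(0)\le Ce^{-\ell}\mu$ for large $N$. Proposition~\ref{twotime} gives $c_\cN(t_*)\le N^{-c}\mu^2$. Since $kt_*\asymp\log N$, interpolation yields
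\[
c_\cN(t)\le Ce^{-\ell}\mu\,e^{-ckt}+N^{-c}\mu^2\qquad(t\ge0).
\]
By the spectral theorem and Cauchy--Schwarz,
\[
\Cov(\cN,h)^2\le\Big(\frac1\tau\int_0^\infty e^{-t/\tau}c_\cN(t)\,dt\Big)\big(\tau\cE(h)+\E h^2\big).
\]
Multiplying by $(k\tau)^2\asymp\mu^{-2}$ proves \eqref{poinc} for (U).

In (L), apply the case (U) conditionally on $H$, on $\cG_2$. In terms of the Euclidean g  radient, $\Gamma(h)=|\nabla h|^2/4N$ for (L), while $\Gamma(h)\le\|H\|\,|\nabla h|^2/2N$ for (U). So the unitary energy, averaged over $\cG_2$, is at most a constant times the Langevin energy. Moreover $\E[\nu\mid H]\to\kappa$ uniformly on $\cG_2$, and the complement contributes negligibly. Thus \eqref{poinc} holds in (L) as well.

\smallskip
\noindent\emph{Step 3: the lower bound.}
Let $\cO_2$ be the set where at least two of the $\xi$ exceed $-\ell-1$. Test \eqref{cap} with a Lipschitz function of the second largest $\xi$ that rises from $0$ to $1$ on $[-\ell-2,-\ell-1]$. Write $a_i=1+(a_i-1)$, and apply Proposition~\ref{static} for pairs together with Proposition~\ref{coeff}. This gives
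\[
p(\cO_2)\le Ck\tau\big(O(\mu^2)+o(\mu)\big)\to0 .
\]
Put $\cO'=\cO\cup\cO_2$, adding $\cG_1^c$ in (L). Then $p:=p(\cO')=p(\cO)+o(1)$. Let $h$ be the minimiser in \eqref{cap} for $\cO'$. It satisfies $\tau\cE(h)\le\gamma$, and $1-h$ vanishes on $\cO'$.

Let $F=\sum_\xi\varphi(\xi)$. Near the compact complement of $\cO'$, this sum involves at most one eigenvalue, which is simple. So $F$ is smooth there. Propositions~\ref{static} and~\ref{coeff} give
\[
\tau\,\E\big[\Gamma(F);\ \cO'^c\big]\le\kappa_\ell+o(1),\qquad \E\big[|\tau\mathcal LF-\nu|;\ \cO'^c\big]=o(1).
\]
Integration by parts and Cauchy--Schwarz yield
\[
\E[(1-h)\nu]=\tau\,\E[(1-h)\mathcal LF]+o(1)\le\sqrt{\kappa_\ell\,\tau\cE(h)}+o(1).
\]
By \eqref{poinc}, the left side is $\kappa(1-p)+O(e^{-\ell/2})+o(1)$. Consequently,
\begin{align*}
\gamma p=\tau\cE(h)+\gamma\E h^2&\ge\kappa(1-p)^2+\gamma p^2-O(e^{-\ell/2})-o(1)\\
&\ge\frac{\kappa\gamma}{\kappa+\gamma}-O(e^{-\ell/2})-o(1).
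\end{align*}
Letting $N\to\infty$ and then $\ell\to\infty$ completes the proof. \qed

\end{document}
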